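# The price of decentralization in multidimensional Lévy process-driven hypothesis testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sequential testing of $2^K$ hypotheses on $K$ independent Lévy streams, each watched by its own sensor. Sensors report to a fusion center and receive no feedback. The regret of a test is the largest excess, over all hypotheses, of its expected duration over the best centralized value under the same error constraints. We construct a test that uses one bit per sensor and has regret $O(\log\log K)$. This bound is non-asymptotic and allows the streams to differ. For identical streams with one state slower to confirm than the other, we then find the full trade-off between communication and delay in the small-error limit. With $r$ messages per sensor, the least regret in units of information is the $2r$-fold iterated logarithm of $K$, up to a constant independent of $K$ and $r$. Parallel sequential probability ratio tests lose at least $\log K-O(1)$. The results are applied to tests on the drift and on the jump size.

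**JEL classification codes:** C12, C44.

## 1. Introduction

For two simple hypotheses, the sequential probability ratio test (SPRT) minimizes both expected sample sizes among all tests with no larger error probabilities [18]. With more hypotheses, one asks how close a single test can come to all the separate minima. In [10], combinations of SPRTs are shown to be optimal to within $o(1)$ for a fixed finite family of hypotheses. For one binary hypothesis on each of $K$ streams, first-order optimal tests are given in [16], and the Bayesian Brownian problem is analyzed in [5]. In [9], several procedures are shown to have bounded excess as the error levels vanish; the general bound there is proportional to the number of configurations. All of these tests are centralized.

Decentralized sequential testing has mostly been studied for one hypothesis shared by all sensors. Examples are the team problem of [17], the one-bit scheme of [6], and the signaling model of [12]. In [15], the cost of stopping locally is found for the total work in fixed-width estimation.

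The paper [2] considers two sensors with a separate hypothesis at each. Each sensor runs an SPRT and transmits its verdict, and the fusion center stops at the later verdict. Roberts and SenGupta [13] carry this rule to Lévy streams and to tests on the jump size. Their optimality criterion is $E(\tau_1\vee\tau_2)-E\tau_1=o(1)$. It can hold only when one sensor dominates: for two identical sensors in the same state, the difference is $\frac12E|\tau_1-\tau_2|$, which diverges. The question behind these papers is therefore still open. How much time is lost by letting each sensor decide alone when to speak?

We answer this for independent streams with a bound on each error probability of each stream. For identical streams with one slower state and small errors, the regrets in units of information are as follows.

| Test | Regret, up to an additive constant |
|---|---|
| Maximum of $K$ SPRTs | at least $\log K$ |
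| Best test with one message per sensor | $\log\log K$ |
| Best test with two messages per sensor | $\log\log\log\log K$ |
| Best test with $r$ messages per sensor | $\log^{(2r)}K$ |

The upper bounds use one-bit messages. The lower bounds allow messages of unlimited content, shared randomness, and a fusion center that learns from silence. The loss arises because the right threshold for the last sensor depends on how many sensors are in the slow state, and no sensor knows that number.

Our one-message rule uses error spending [8], with summable weights over geometric scales as in [4]. The lower bound is in the spirit of round elimination [11]. Iterated logarithms also govern some different problems with few rounds or passes [1, 7].

Section 2 contains the model and the non-asymptotic one-message theorem. Section 3 proves the trade-off for $r$ messages. Section 4 applies both results to the models of [13], and Section 5 concludes.

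## 2. One-Shot Test Generalization

Let $z^{(1)},\dots,z^{(K)}$, $K\ge2$, be independent Lévy processes. Stream $k$ has one of two locally equivalent laws $P^{(k)}_0,P^{(k)}_1$. A hypothesis $\theta\in\{0,1\}^K$ gives the product law $P_\theta$. As in [13], let
$$u^{(i,k)}_t=\log\frac{dP^{(k)}_i}{dP^{(k)}_{1-i}}\bigg|_{\mathcal F^{(k)}_t}.$$
This is a Lévy process under both laws [14, §33]. We assume that, for some $M$ and all $i,k$,
$$E^{(k)}_i\big|u^{(i,k)}_1\big|^3\le M,\qquad E^{(k)}_i\exp\big(-u^{(i,k)}_1/2\big)\le e^{-1/M}.\tag{2.1}$$
The second condition says that the two laws are uniformly distinguishable.

All filtrations include a random seed that is independent of the data and known to everyone. A *test* is an almost surely finite stopping time $T$ of the joint filtration, together with an $\mathcal F_T$-measurable decision $D\in\{0,1\}^K$. Given tolerances $\alpha_{k,i}>0$, let $\mathcal C$ be the class of tests such that
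$$P_\theta(D_k=i)\le\alpha_{k,i}\quad\text{whenever }\theta_k\ne i.\tag{2.2}$$
Define
$$v_\theta=\inf_{\mathcal C}E_\theta T,\qquad \operatorname{Reg}(T)=\max_\theta\,(E_\theta T-v_\theta).$$
The test approaching $v_\theta$ sees all the data and may be tailored to $\theta$.

**Definition 2.1.** In an *$r$-message test*, each sensor transmits at most $r$ times, at stopping times of its own filtration. A message is any function of that sensor's past. The event $\{T\le t\}$, and $D$ on this event, are determined by the seed and by the senders, times and contents of the messages sent in $[0,t]$.

In this section, $c$ and $C$ are positive constants depending only on $M$. Write $X=u^{(i,k)}$, $P=P^{(k)}_i$ and $P'=P^{(k)}_{1-i}$. For $0\le p\le 1$, the process $e^{-pX}$ is a $P$-supermartingale.

**Lemma 2.2.** *There is $\delta\in(0,1)$, depending only on $M$, such that for all $t,b,y\ge0$,*
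$$P(X_t<b+y)\le Ce^{(1-\delta)y}P(X_t<b+1),\tag{2.3}$$
$$E[e^{-\delta X_t};X_t<0]\le C\,P(X_t<1).\tag{2.4}$$

*Proof.* The function $\psi(p)=\log Ee^{-pX_1}$ is convex on $[0,1]$ and vanishes at both ends. By (2.1), $|\psi'|\le M^{1/3}$ and $\psi(1/2)\le-1/M$. Its minimizer $p^*$ therefore lies in $[2\delta,1-2\delta]$, where $2\delta=M^{-4/3}$.

Let $P^p$ have density $e^{-pX_t-t\psi(p)}$ with respect to $P$. Under $P^p$, $X$ is a Lévy process with mean $-\psi'(p)$. Since $e^{-px}\le1+e^{-x}$, we have $E^p|X_1|^3\le C$.

The variance of $X_1$ under $P^p$ is at least $c$. Otherwise, along a sequence of models and values of $p$, $X_1$ would tend to a constant $x$ in $P^p$-probability. Its laws under $P$ and $P'$ are tight, and their densities relative to its law under $P^p$ are uniformly bounded on compact sets. So $X_1\to x$ under $P$ and $P'$ as well. The relation $dP'=e^{-X_1}dP$ forces $x=0$, contradicting (2.1).

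The Berry–Esseen theorem now applies uniformly. There are $t_0,C_0$, depending only on $M$, such that the following holds for $t\ge t_0$ under every $P^p$. The variable $X_t$ falls in any unit interval with probability at most $C/\sqrt t$. It falls in $[E^pX_t-C_0,E^pX_t]$ with probability at least $c/\sqrt t$, and below its mean with probability at least $1/3$.

Let $t\ge t_0$. If $b>EX_t$, then (2.3) is immediate. Otherwise choose $p\in[0,p^*]$ with $E^pX_t=b$. Changing measure gives, for every integer $n$,
$$P(b+n\le X_t<b+n+1)\le Ce^{pn}\,\frac{e^{pb+t\psi(p)}}{\sqrt t}\le Ce^{pn}P(X_t\le b).$$
Summing over $0\le n\le y$ gives (2.3). For $b=0$ we have $p=p^*\ge2\delta$, and summing over $n<0$ with weights $e^{-\delta n}$ gives (2.4).

Let $t\le t_0$. Then $P'(X_t\ge1)\le1/e$ and $E'|X_t|\le C$, so $P'(-C\le X_t<1)\ge1/2$ for a larger $C$. Hence $P(X_t<1)\ge c$. Both inequalities follow, since their left sides are at most $1$. ∎

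We now define the rule by which sensor $k$ accepts state $i$. Put
$$n=\lceil\log(2/\alpha_{k,i})\rceil,\qquad q_j=e^{-j}(j+1)^{-2},$$
and define deterministic times $s_0=0$ and
$$s_j=\min\{t\ge s_{j-1}:P(X_t<n-j+1)\le q_j\},\qquad 1\le j\le n.$$
The minimum exists because the probability is lower semicontinuous in $t$ and tends to $0$. Let
$$j(t)=\max\{j\le n:s_j\le t\},\qquad b(t)=n-j(t),\qquad \sigma^{(i,k)}=\inf\{t:X_t\ge b(t)\}.\tag{2.5}$$
At time $\sigma^{(0,k)}\wedge\sigma^{(1,k)}$ the sensor sends the corresponding bit, with ties broken arbitrarily. The fusion center stops at the time $T^\circ$ of the last message and accepts all the bits. Each sensor uses only its own two laws and its own two tolerances.

**Theorem 2.3.** *Assume (2.1) and*
$$\sum_k(\alpha_{k,0}+\alpha_{k,1})\Big(1+\Big|\log\frac{\alpha_{k,0}}{\alpha_{k,1}}\Big|\Big)\le1.\tag{2.6}$$
*Then the test (2.5) belongs to $\mathcal C$, and*
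$$\operatorname{Reg}(T^\circ)\le C\log(2+\log K),$$
*where $C$ depends only on $M$.*

*Proof.* Write $\sigma=\sigma^{(i,k)}$, and let $j^*$ be the least $j\ge0$ with $X_\sigma\ge n-j$. If $j^*=j\ge1$, then $\sigma\ge s_j$ and $X_{s_j}<n-j+1$. Thus $P(j^*=j)\le q_j$, and
$$P'(\sigma<\infty)=Ee^{-X_\sigma}\le\sum_je^{j-n}q_j\le2e^{-n}\le\alpha_{k,i}.$$
This proves (2.2).

Fix $\theta$ and a competitor $(T,D)\in\mathcal C$, and work under $P_\theta$. Let $X^k,n_k,j_k,b_k,\sigma_k$ refer to the true state $i=\theta_k$. Put $\beta_k=\alpha_{k,\theta_k}$ and $\alpha_k=\alpha_{k,1-\theta_k}$. Applying (2.2) at $\theta$, and at $\theta$ with coordinate $k$ reversed, gives
$$P_\theta(D_k\ne\theta_k)\le\alpha_k,\qquad E_\theta[e^{-X^k_T};D_k=\theta_k]\le\beta_k.\tag{2.7}$$
Also $\beta_ke^{b_k(t)}\le6e^{-j_k(t)}$. Set
$$L=2+\log K,\qquad\omega(t)=\sum_ke^{-j_k(t)},\qquad W=\max(1,\omega(T)).$$
The function $\omega$ is deterministic, right-continuous, nonincreasing, and eventually at most $1$.

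*Step 1: the competitor cannot stop while $\omega$ is large.* We claim that
$$P_\theta(T\le t)\le CL^2\omega(t)^{-\delta}.\tag{2.8}$$
We may assume $\omega=\omega(t)\ge4$. The indices with $j_k(t)=n_k$ contribute at most $1$ to $\omega$, and so do those with $j_k(t)>\log K$. Every other index satisfies
$$P_\theta(X^k_t<b_k(t))>q_{j_k(t)+1}\ge e^{-j_k(t)-1}L^{-2}.$$
Let $c_k=(b_k(t)-\log\omega)^+$, and consider the supermartingale
$$\Sigma_s=\sum_k\min\big(1,e^{c_k-X^k_s}\big).$$
By (2.3),
$$\mu:=E_\theta\Sigma_t\ge c\,\omega^{\delta-1}\sum_kP_\theta(X^k_t<b_k(t))\ge c\,\omega^\delta L^{-2}.$$
By independence, $\operatorname{Var}\Sigma_t\le\mu$. By (2.7) and $e^{c_k}\le1+e^{b_k(t)}/\omega$, we have $E_\theta\Sigma_T\le7$. Chebyshev's inequality and optional stopping give
$$P_\theta(T\le t)\le P_\theta(\Sigma_t<\mu/2)+\frac2\mu E_\theta[\Sigma_t;T\le t]\le\frac{18}\mu.$$
This proves (2.8). It follows that $P_\theta(W>x)\le CL^2x^{-\delta}$ for $x\ge1$, and hence $E_\theta\log W\le C\log L$.

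*Step 2: three sums at time $T$.* Define
$$Q_1=\sum_{k:D_k=\theta_k}\frac{e^{-j_k(T)-X^k_T}}{\beta_k},\qquad Q_2=\sum_{k:D_k\ne\theta_k}\frac{e^{-j_k(T)}}{\alpha_k},\qquad Q_3=\sum_{k:\sigma_k>T}e^{-\delta X^k_T}.$$
Each satisfies $E_\theta[Q_l;T\ge t]\le C\omega(t)$. For $Q_1$ and $Q_2$ this follows from (2.7) and the monotonicity of $j_k$.

For $Q_3$, fix $k$, let $j=j_k(t)$, and let $s=s_j$ be the corresponding time for sensor $k$. On $\{\sigma_k>T\ge t\}$ we have $T\ge s$ and $X^k_s<n_k-j+1$. Optional stopping and (2.4) give
$$E_\theta[e^{-\delta X^k_T};\sigma_k>T\ge t]\le E_\theta[e^{-\delta X^k_s};X^k_s<n_k-j+1]\le Cq_j\le Ce^{-j}.$$

Take $t$ to be the first time at which $\omega\le2^h$. We obtain $E_\theta[Q_l;W\le2^h]\le C2^h$ for $h=0,1,\dots$, so $E_\theta[Q_l/W^2]\le C$. By Jensen's inequality and Step 1,
$$E_\theta\log(1+Q_l)\le C+2E_\theta\log W\le C\log L.\tag{2.9}$$

*Step 3: the remaining time.* Let
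$$Q=\sum_{k:\sigma_k>T}e^{b_k(T)-X^k_T},\qquad Q_4=1\vee\max_{k:D_k\ne\theta_k}\frac{\alpha_k}{\beta_k}.$$
Then $Q\le6(Q_1+Q_2Q_3^{1/\delta}Q_4)$. By (2.6), $E_\theta\log Q_4\le1$. So (2.9) gives $E_\theta\log(1+Q)\le C\log L$.

On $\{\sigma_k>T\}$ we have $X^k_T<b_k(T)$. Since $b_k$ is nonincreasing, (2.1) and Markov's inequality give, on this event,
$$P_\theta(\sigma_k>T+s\mid\mathcal F_T)\le e^{(b_k(T)-X^k_T)/2}e^{-s/M}\le e^{b_k(T)-X^k_T}e^{-s/M}.$$
As $T^\circ\le\max_k\sigma_k$, we conclude that
$$E_\theta(T^\circ-T)^+\le E_\theta\int_0^\infty\min(1,Qe^{-s/M})\,ds\le M\big(1+E_\theta\log(1+Q)\big)\le C\log L.$$
Taking the infimum over competitors completes the proof. ∎

## 3. Hypothesis Tests with Several Messages

We now show that the order $\log\log K$ cannot be improved, and determine what further messages achieve. Let all streams have the same pair of laws $P_0,P_1$, satisfying (2.1). Write
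$$X^k=u^{(0,k)},\qquad I_0=E_0X_1,\qquad I_1=-E_1X_1.$$
For a fixed $\kappa>0$, take
$$\alpha_{k,0}=e^{-A},\qquad\alpha_{k,1}=e^{-\kappa A},\qquad\text{where }\ \frac\kappa{I_1}<\frac1{I_0}.\tag{3.1}$$
Thus state $0$ takes longer to confirm. The reverse inequality is covered by relabeling the states.

Let $R_r(K,A)$ be the infimum of the regret over $r$-message tests in $\mathcal C$. Define iterated logarithms by $\ell_0=K$ and $\ell_{j+1}=\max(1,\log\ell_j)$, and let $\log^*K=\min\{j:\ell_j=1\}$. From now on, constants depend only on $P_0$, $P_1$ and $\kappa$.

**Theorem 3.1.** *There is a constant $C$ such that, for all $K\ge2$ and $r\ge1$,*
$$\ell_{2r}-C\le\liminf_{A\to\infty}I_0R_r(K,A)\le\limsup_{A\to\infty}I_0R_r(K,A)\le\ell_{2r}+C.$$
*The upper bound is attained with one-bit messages. In particular, the limiting regret is bounded in $K$ if and only if $r\ge\frac12\log^*K-O(1)$.*

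*If each sensor runs an SPRT satisfying (2.2), and the fusion center waits for and accepts all the verdicts, then $\liminf_{A\to\infty}I_0\operatorname{Reg}\ge\log K-C$.*

The proof uses three lemmas and the following notation. Fix $K$ and $r$, and let $d>\log K$ be an auxiliary constant. We write $\varepsilon$ for any quantity with $\lim_{d\to\infty}\limsup_{A\to\infty}|\varepsilon|=0$.

Let $\eta^k(x)=\inf\{t:X^k_t\ge x\}$ and $\eta_k=\eta^k(A-d)$. Let $F$ be the distribution function of $\eta_k$ in state $0$. With new independent uniform variables $\xi_k$, known at time $0$, put
$$U_k=F(\eta_k-)+\xi_k\big(F(\eta_k)-F(\eta_k-)\big).$$
In state $0$, $U_k$ is uniform on $[0,1]$.

Consider a hypothesis $\theta$ whose set $S$ of zero coordinates has size $m\ge1$. Let $J\in S$ maximize $U_k$. Then $\eta_J=\max_{k\in S}\eta_k$ almost surely, and $J$ is known at this time. Put
$$Z_t=X^J_t-A+\log m,\qquad h_m=E_\theta[\eta_J-Z_{\eta_J}/I_0].$$
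For every integrable stopping time $\sigma\ge\eta_J$, Wald's identity gives
$$I_0(E_\theta\sigma-h_m)=E_\theta Z_\sigma.\tag{3.2}$$

**Lemma 3.2.** *Fix $d$ and $y\ge0$, and let $A\to\infty$.*

*(a) In state $0$, the overshoots $X_{\eta(x)}-x$, $x>0$, are uniformly integrable.*

*(b) For $k\in S$, the variables $\eta^k(A+y)-\eta_k$ are uniformly integrable. With probability tending to one, $\eta^k(A+y)<\eta_J$ for all $k\in S\setminus\{J\}$. Moreover, $F(\eta^J(A+y))-U_J\to0$ in probability.*

*(c) If $k\notin S$ and $\sigma$ is the first time $-X^k$ reaches $\kappa A+y$, then $P_\theta(\sigma\ge\eta_J)+E_\theta(\sigma-\eta_J)^+\to0$.*

*Proof.* (a) Let $\Pi$ be the Lévy measure of $X$. By transience, the expected time spent in a unit interval is bounded uniformly over intervals. For $s\ge1$, the compensation formula gives
$$E_0(X_{\eta(x)}-x-s)^+\le C\sum_{n\ge0}\int(z-n-s)^+\,\Pi(dz)\le C\int_{z>s}(1+z)^2\,\Pi(dz).$$
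This tends to $0$ as $s\to\infty$.

(b) The difference is stochastically at most the integrable variable $\eta(d+y)$. By (a) and Anscombe's central limit theorem, $(\eta_k-A/I_0)/\sqrt A$ has a nondegenerate normal limit. Hence $\sup_t(F(t+s)-F(t-))\to0$ for each fixed $s$. The other two claims follow, using independence of the streams.

(c) Choose $a$ with $\kappa/I_1<a<1/I_0$. For $t\ge aA$, Chernoff's bound with a small fixed exponent shows that $P_1(\sigma>t)$ is exponentially small in $t$. Doob's inequality and the third moment give $P_0(\eta_j\le aA)=O(A^{-3/2})$. Now use $(\sigma-\eta_J)^+\le(\sigma-aA)^++aA\,1_{\{\eta_J\le aA\}}$. ∎

Let $\varrho>0$ bound the mean overshoots in (a).

**Lemma 3.3.** *For every test in $\mathcal C$ with $E_\theta T<\infty$, there is a stopping time $T'\ge T\vee\eta_J$ such that, uniformly over such tests,*
$$P_\theta(T'\ne T)+E_\theta(T'-T)\le\varepsilon,\qquad E_\theta e^{-Z_{T'}}\le1+\varepsilon.$$
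*Consequently $v_\theta\ge h_m-\varepsilon$.*

*Proof.* For $k\in S$, let $T_k=\inf\{t\ge T:X^k_t\ge A-d\}$, and let $T'=\max_{k\in S}T_k$. Put $x_k=A-d-X^k_T$. If $x_k\le0$, then $T_k=T$. Otherwise, $I_0E_\theta[T_k-T\mid\mathcal F_T]\le x_k+\varrho$.

By (2.7),
$$E_\theta[1+x_k;\,x_k>0,\,D_k=0]\le E_\theta[e^{x_k};D_k=0]\le e^{-d}.$$
Since $E_\theta[((X^k_T)^-)^2]\le2E_\theta e^{-X^k_T}\le2$, we also have
$$E_\theta[1+x_k^+;D_k=1]\le(1+A)e^{-\kappa A}+\sqrt2\,e^{-\kappa A/2}.$$
This proves the first estimate.

Next, $X^k_{T_k}\ge\max(X^k_T,A-d)$. Therefore
$$E_\theta e^{A-X^k_{T'}}\le E_\theta e^{A-X^k_{T_k}}\le1+e^{d-\kappa A}.$$
The second estimate follows from $e^{-Z_{T'}}\le m^{-1}\sum_{k\in S}e^{A-X^k_{T'}}$. Jensen's inequality and (3.2) give the last claim. ∎

The next lemma concerns a single sensor. It limits how often a few messages can improve the reliability of a verdict, even when silence carries information.

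**Lemma 3.4.** *Suppose a sensor sends at most $r-1$ messages. Let $\Delta(t)$ be the least sum of the two error probabilities among randomized tests of $P_0$ against $P_1$ based on the messages in $[0,t]$. There is a constant $c_0$ such that, whenever $1\le t_1\le\dots\le t_r$,*
$$\sum_{i=1}^r2^ie^{c_0(t_1+\dots+t_{i-1})}\Delta(t_i)\ge1.$$

*Proof.* Choose $c_0$ so that $P_j(\sup_{s\le t}|X_s|>c_0t)\le1/2$ for $t\ge1$ and $j=0,1$. Let $\tau_1\le\dots\le\tau_{r-1}$ be the message times, possibly infinite. Put $\tau_0=t_0=0$ and $\tau_r=\infty$. Let
$$w_i=\min(1,e^{-X_{\tau_i}})1_{\{\tau_i\le t_i\}},\qquad a_i=E_0w_i.$$
Then $a_0=1$ and $a_r=0$.

On $\{\tau_{i-1}\le t_{i-1}\}$, set $p=\max_{j}P_j(\tau_i\le t_i\mid\mathcal F_{\tau_{i-1}})$. If $\tau_i>t_i$, any verdict at time $t_i$ equals a quantity determined at $\tau_{i-1}$. This verdict is wrong in one of the two states. Under either state, the conditional probability of $\tau_i>t_i$ is at least $1-p$. Hence
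$$\Delta(t_i)\ge E_0[w_{i-1}(1-p)].$$

Let $V=X_{\tau_i}-X_{\tau_{i-1}}$. Conditionally on $\mathcal F_{\tau_{i-1}}$,
$$E_0[1\wedge e^{-V};\tau_i\le t_i]=E_1[1\wedge e^{V};\tau_i\le t_i]\ge e^{-c_0t_i}(p-\tfrac12),$$
where we use the state that attains $p$. Since $1\wedge xy\ge(1\wedge x)(1\wedge y)$,
$$e^{c_0t_i}a_i\ge E_0[w_{i-1}(p-\tfrac12)].$$
Adding the two bounds gives $a_{i-1}\le2\Delta(t_i)+2e^{c_0t_i}a_i$. Iterating this proves the lemma. ∎

A sensor's guess of $m$ will be $N(U_k)$, where
$$N(u)=\sum_{l=1}^Ku^{l-1},\qquad H=\int_0^1N(u)\,du=\sum_{l=1}^K\frac1l.$$
Let $G=\log(N(U_J)/m)$. The variable $U_J$ has density $mu^{m-1}$, and $mu^{m-1}\le N(u)\le1/(1-u)$. Hence, for $g\ge0$,
$$P_\theta(G>g)\le e^{-g},\qquad E_\theta G^-\le1.\tag{3.3}$$
We also need
$$\int_0^1N(u)u^{m-1}1_{\{N(u)\le me^g\}}\,du\le g+3.\tag{3.4}$$
To see this, write the range of integration as $[0,u_*]$. The integral equals $\sum_lu_*^{l+m-1}/(l+m-1)$. The terms with $l\le me^g$ sum to at most $1+\log(1+e^g)$. The others sum to at most $N(u_*)/(me^g)\le1$.

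### Proof of the upper bound in Theorem 3.1

*The test.* For $1\le i\le r$, let
$$g_i=\ell_{2(r-i)+1}+i,\qquad y_i=\log(g_i+3)+i.$$
Both sequences increase, and $g_r\ge1+\log K\ge H$. Sensor $k$ sends the bit $0$ at each of the times
$$\sigma_{k,i}=\eta^k\big(A-\log N(U_k)+y_i\big),\qquad i=1,\dots,r.$$
These are stopping times because $d>\log K$.

Define $U'_k$ like $U_k$, using $-X^k$, the level $\kappa A-d$ and state $1$. Let $f(u)=(1+Ku^{K-1})/2$. The sensor sends the bit $1$ when $-X^k$ reaches $\kappa A-\log f(U'_k)$. It *finishes* on sending a $1$ or its $r$th $0$, so it sends at most $r$ bits.

The fusion center stops when all sensors have finished. It also stops at any earlier time $t$ at which one sensor sends its $i$th $0$, all others have finished, and
$$N(F(t))\le\hat m\,e^{g_i}.$$
Here $\hat m$ is the number of sensors that have not sent a $1$. The decision $D_k$ is the last bit from sensor $k$.

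*Error probabilities.* By change of measure, a sensor in state $0$ sends a $1$ with probability at most $e^{-\kappa A}\int_0^1f=e^{-\kappa A}$. A sensor in state $1$ ever sends a $0$ with probability at most $Ke^{-A}$.

Let $\theta'_k=1$, and let $\theta$ be $\theta'$ with this coordinate set to $0$. Under $P_{\theta'}$, the event $\{D_k=0,D\ne\theta\}$ needs wrong bits from two independent sensors. Its probability is $o(e^{-A})$.

If $D=\theta$, there are two cases. In the first, $\sigma_{k,r}<\infty$, which has probability at most $He^{-A-y_r}\le e^{-A-r}$. In the second, $T=\sigma_{k,i}$ for some $i<r$. Then $\hat m=m$, $\eta_J\le\sigma_{k,i}$, and $N(U_k)\le N(F(T))\le me^{g_i}$. For each $i$, change of measure bounds the probability of this by
$$e^{-A-y_i}E_\theta\big[N(U_k);\,N(U_k)\le me^{g_i},\ \eta_J\le\sigma_{k,i}\big].$$
By Lemma 3.2(b), replacing $\{\eta_J\le\sigma_{k,i}\}$ by $\{J=k\}$ changes the expectation by $o(1)$. By (3.4), the bound is then at most $e^{-A}(e^{-i}+o(1))$. Since $\sum_{i\ge1}e^{-i}<1$, the test belongs to $\mathcal C$ for large $A$.

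*Duration.* Suppose $m\ge1$, and let $\iota=\min\{i:G\le g_i\}$. The law of $G$ has no atoms. By Lemma 3.2(b,c), $T=\sigma_{J,\iota}$ with probability tending to one, and $(T-\eta_J)^+$ is uniformly integrable as $A\to\infty$. So $E_\theta T\le E_\theta\sigma_{J,\iota}+o(1)$.

By (3.2) and (3.3),
$$I_0(E_\theta T-h_m)\le E_\theta(y_\iota-G)+\varrho+\varepsilon\le y_1+\sum_{i<r}e^{-g_i}y_{i+1}+1+\varrho+\varepsilon.$$
Here Lemma 3.2(a) absorbs into $\varepsilon$ the case in which the target level is already exceeded at $\eta_J$. From the definitions,
$$y_1\le\ell_{2r}+3,\qquad e^{-g_i}\le e^{-i}/\ell_{2(r-i)},\qquad y_{i+1}\le\ell_{2(r-i)}+\log(i+5)+i+1.$$
The sum over $i$ is therefore bounded by an absolute constant, and
$$I_0(E_\theta T-h_m)\le\ell_{2r}+C+\varepsilon.\tag{3.5}$$
By Lemma 3.3, the same bound holds with $v_\theta$ in place of $h_m$.

For $\theta=(1,\dots,1)$, interchange the states and take $m=K$. Identity (3.2), Lemma 3.2(a,b) and Lemma 3.3 still apply, since they do not use the inequality in (3.1). The test stops no later than the last of the $K$ passage times for the bit $1$. Hence
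$$I_1(E_\theta T-v_\theta)\le\int_0^1Ku^{K-1}\log\frac K{f(u)}\,du+C+\varepsilon\le1+\log2+C+\varepsilon.$$
Choosing $d$ large proves the upper bound. ∎

Taking $r$ in (3.5) so large that $\ell_{2r}=1$, we obtain, for all $m\ge1$,
$$v_\theta\le h_m+C+\varepsilon.\tag{3.6}$$

### Proof of the lower bounds in Theorem 3.1

*The maximum of SPRTs.* Let $c_k$ be the upper threshold for $X^k$. By (2.7) and Markov's inequality for the overshoot,
$$e^{-A}\ge e^{-c_k-2\varrho}\big(\tfrac12-e^{-\kappa A}\big).$$
Hence $c_k\ge A-C$ for large $A$. Take $\theta=(0,\dots,0)$ and $d>C$. Outside an exponentially unlikely event, $T\ge\sigma:=\eta^J(A-C)$. Since $E_\theta\sigma^2=O(A^2)$, we have $E_\theta T\ge E_\theta\sigma-o(1)$. As $Z_\sigma\ge\log K-C$, the claim follows from (3.2) and (3.6).

*General $r$-message tests.* Suppose that, along a sequence $A\to\infty$, there are $r$-message tests in $\mathcal C$ with $I_0\operatorname{Reg}\le R$. We show that $\ell_{2r}\le R+C$. Throughout, $d$ is taken large in terms of $K$ and $R$, and then $A$ is taken large.

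*Step 1: a prior on the hypotheses.* Choose $m\in\{1,\dots,K\}$ with probability $1/(mH)$. Choose $S$ uniformly among sets of size $m$, and then generate the data. Call the joint law $\mathbb P$. Write
$$X=X^J,\qquad U=U_J,\qquad N=N(U),\qquad Y_t=X_t-A+\log N=Z_t+G.$$
The joint density of $(J,m,U)$ is $u^{m-1}/(KH)$. So $U$ has density $N(u)/H$, and given $J$ and $U$, the value $m$ has probability $U^{m-1}/N$.

Let $\chi=-\log\big(H^{-1}\int_0^UN(u)\,du\big)$. This is a standard exponential variable. By (3.4) with $m=1$,
$$H\le e^\chi(3+\log N).\tag{3.7}$$

By (3.2), (3.6) and Lemma 3.3, $\mathbb EZ_{T'}\le R+C$ and $\mathbb Ee^{-Z_{T'}}\le2$. Together with (3.3), this gives a number $B=R+C$ such that
$$\mathbb E|Y_{T'}|\le B-3.\tag{3.8}$$

*Step 2: one message is spent near the final level.* Let $w=C_1B^6$, with $C_1$ large, and take $d>w+\log K$. Let $\zeta$ be the first time $Y\ge-w$, so that $\zeta\ge\eta_J$. Let $\tau$ be the time of the first message from sensor $J$ at or after $\zeta$, with $\tau=\infty$ if there is none. We claim that
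$$\mathbb P(\tau>T)\le\frac1{4B}.\tag{3.9}$$

By (3.8), Lemma 3.3 and Lemma 3.2(a), we have $|Y_T|\le16B^2$ and $Y_\zeta\le-w/2$, except with probability at most $1/(16B)+2\varrho/w+\varepsilon$. When these inequalities hold, $T\ge\zeta$.

If also $T<\tau$, then $T$ is the time at which the fusion center would stop if sensor $J$ stayed silent from $\zeta$ on. That time is fixed once we condition on $S$, all randomization, the other streams, and stream $J$ up to $\zeta$. The subsequent increments of $X$ are independent of this information. The probability of the remaining event is therefore at most
$$\sup_{t\ge0,\ x\ge w/2}P_0(|X_t-x|\le16B^2)\le\frac{CB^2}{\sqrt w}.$$
Here we use Chebyshev's inequality when $I_0t\le w/8$, and the Berry–Esseen theorem otherwise. For large $C_1$, this proves (3.9).

*Step 3: fixing a history.* Let $\mathcal A$ be generated by $J$, $\xi_J$, the seed, $\tau$, and stream $J$ up to $\tau$. The selection of $J$ depends on that stream only through $U$. So, given $\mathcal A$ and on $\{\tau<\infty\}$:

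- the value $m$ has probability $U^{m-1}/N$;
- the continuation of stream $J$ has law $P_0$ and is independent of $S$ and the other streams.

On $\{\tau<\infty\}$ define
$$\pi_m=\mathbb E\big[e^{X_\tau-X_{T\vee\tau}}1_{\{D_J=0\}}\mid\mathcal A,m\big],\qquad\mathcal E=e^{-Y_\tau}\sum_{m=1}^K\frac{U^{m-1}\pi_m}m.$$
Thus $\pi_m$ is the conditional probability of stopping with $D_J=0$ if the continuation is drawn from $P_1$ instead. Optional stopping and (2.7) give
$$\mathbb E[\mathcal E;\tau<\infty]=\mathbb E\Big[\frac{e^{A-X_{T\vee\tau}}}m;\,D_J=0,\ \tau<\infty\Big]\le\mathbb E\Big[\frac1m\sum_{k\in S}e^{A-X^k_T}1_{\{D_k=0\}}\Big]\le1.$$
After $\eta_J$, the process $Y$ has positive drift. By the conditional form of Wald's identity, $\mathbb E[Y_\tau^+;\tau\le T]\le\mathbb EY_{T'}^+\le B-3$.

The nonnegative variable $\Psi=Y_\tau^++\mathcal E+\chi$ therefore satisfies $\mathbb E[\Psi;\tau\le T]\le B-1$. By Markov's inequality and (3.9),
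$$\mathbb P(\tau<\infty,\ \Psi\le B)\ge\frac3{4B}.$$
Wald's identity also gives
$$I_0\mathbb E(T-\tau)^+\le I_0\mathbb E(T'-\zeta)^+\le B+w.$$
Finally, $\mathbb P(D_J=1)\le Ke^{-\kappa A}$. Two more applications of Markov's inequality show that, with positive probability,
$$\tau<\infty,\quad\Psi\le B,\quad\mathbb E[(T-\tau)^+\mid\mathcal A]\le\Theta,\quad\mathbb P(D_J=1\mid\mathcal A)\le\frac1{eK},\tag{3.10}$$
where $\Theta=CB^7\ge1$. These conditions are $\mathcal A$-measurable. Fix a history that satisfies them.

*Step 4: what the remaining messages must achieve.* After its message at $\tau$, sensor $J$ has at most $r-1$ messages left. Let $\Delta$ be the function of Lemma 3.4 for this continuation.

For each $m$, consider the test that accepts $P_0$ on the event $\{T\le\tau+t,\ D_J=0\}$. It depends on the continuation only through its messages, with the other streams serving as independent randomization. Hence
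$$\Delta(t)\le\frac1t\mathbb E[(T-\tau)^+\mid\mathcal A,m]+\mathbb P(D_J=1\mid\mathcal A,m)+\pi_m.$$

Let $2\le g\le\log N$. Sum this inequality with weights $1/m$ over the integers $m\in[Ne^{-g},N]$. The weights total at least $g-\log2\ge g/2$. For these $m$,
$$U^{m-1}\ge(1-1/N)^{N-1}\ge e^{-1},\qquad\text{so}\qquad\frac1m\le e^{g+1}\,\mathbb P(m\mid\mathcal A).$$
Using (3.10) and $e^g\le K$, we find
$$\frac g2\,\Delta(t)\le\frac{e^{g+1}\Theta}t+1+e^{1+Y_\tau}\mathcal E.$$
Put $t(g)=\Theta e^{g+1}$ and $\lambda=10e^{B-\chi}\ge10$. Since $Y_\tau^++\mathcal E\le B-\chi$, we obtain
$$\Delta(t(g))\le\frac\lambda g\qquad\text{for }2\le g\le\log N.\tag{3.11}$$

*Step 5: counting messages.* Define
$$\gamma_1=8\lambda,\qquad\gamma_{i+1}=4\gamma_i\,e^{c_0t(\gamma_i)}.$$
Suppose $\gamma_r\le\log N$, and take $t_i=t(\gamma_i)$ in Lemma 3.4. By (3.11), the $i$th term of the sum is at most $2^{-i-1}$. This contradicts the lemma. Hence $\log N<\gamma_r$.

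Let $a=C_2e^B$ and $x_i=e^\chi(3+\gamma_i)+a$. Since $0\le\chi\le B$, we have $x_1\le(83+C_2)e^B$. For a sufficiently large constant $C_2$,
$$x_{i+1}\le\exp\big((a+CB^7)e^{\gamma_i}\big)\le\exp\big(e^{a+\gamma_i}\big)\le\exp(\exp x_i).$$
By (3.7), $\log K\le H\le x_r$. So $K$ is at most the $2r$-fold exponential of $\log x_1$. Therefore
$$\ell_{2r}\le\log x_1\le R+C.$$
This completes the proof of Theorem 3.1. ∎

**Remark 3.5.** The tolerances (3.1) satisfy (2.6) for large $A$. Hence no one-message test improves on the order in Theorem 2.3, even if every sensor uploads its whole path.

**Remark 3.6.** Some asymmetry is needed for the lower bound. Suppose $\kappa=1$, and $X$ under $P_0$ has the same law as $-X$ under $P_1$. Let each sensor send a single bit, using for both values the rule given above for the bit $1$. The argument for $\theta=(1,\dots,1)$ then applies under every hypothesis, and the limiting regret is bounded in $K$.

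## 4. Application to Drift and Jump-Size Tests

We first consider the drift test of [2, 13]. Stream $k$ has triplet $(0,\sigma_k^2,\nu)$ or $(m_k,\sigma_k^2,\nu)$. Its log-likelihood ratio is a Brownian motion with drift, and both information rates equal $m_k^2/(2\sigma_k^2)$. Condition (2.1) holds when these rates lie in a compact subset of $(0,\infty)$.

Take the Bonferroni tolerances $\alpha_{k,i}=\alpha/K$ with $\alpha\le1/2$. Then (2.6) holds. Theorem 2.3 gives a one-bit test with familywise error at most $\alpha$ that is within $C\log(2+\log K)$ of $v_\theta$ for every $\theta$, $K$ and $\alpha$. Wald's lower bound for a single stream gives $v_\theta\ge c\log(K/\alpha)$. The test is therefore also first-order optimal in $\mathcal C$ whenever $K/\alpha\to\infty$, including when $\alpha$ is fixed. For identical streams, Theorem 3.1 applies whenever the two tolerances have different exponents.

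Next we consider the jump-size test of [13]. The streams have a common drift and a common positive diffusion coefficient. The Lévy measure is $\nu(dx)$ in state $0$ and $(1+ax)\nu(dx)$ in state $1$, where $a>0$. Assume that $\nu$ is a nonzero measure on $(0,\infty)$ with $\int x^2\,\nu(dx)<\infty$.

The two laws are then locally equivalent [14, Theorem 33.1], and (2.1) holds. If $\beta^2$ is the Gaussian variance of the log-likelihood ratio, then
$$I_0=\frac{\beta^2}2+\int\big(ax-\log(1+ax)\big)\nu(dx),$$
$$I_1=\frac{\beta^2}2+\int\big((1+ax)\log(1+ax)-ax\big)\nu(dx).$$
Since $(2+s)\log(1+s)>2s$ for $s>0$, we always have $I_1>I_0$. So Theorem 3.1 applies to this test even with equal tolerances. The least limiting regret is $I_0^{-1}\log\log K+O(1)$ with one message, and $I_0^{-1}\ell_{2r}+O(1)$ with $r$ messages. For identical streams in the drift test with equal tolerances, it is bounded, by Remark 3.6.

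## 5. Conclusion

The architecture of [2, 13], with one bit per sensor and no feedback, loses at most order $\log\log K$ against centralized tests tailored to each hypothesis. To achieve this, the constant thresholds of the SPRT must be abandoned. When one state is slower to confirm, a loss of this order is unavoidable, and each further message replaces it by its double logarithm.

Our results assume independent streams and the streamwise constraints (2.2). They do not treat correlated noise, or competitors subject only to a familywise constraint. Theorem 3.1 also lets the tolerances vanish before $K$ grows. The trade-off for $r\ge2$ when $\log K$ is comparable to $A$ remains open.

## References

[1] A. Agarwal, S. Agarwal, S. Assadi and S. Khanna, Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons, *Proc. COLT* (2017).

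[2] M. Carlisle and O. Hadjiliadis, Sequential decision making in two-dimensional hypothesis testing, *Proc. 52nd IEEE Conference on Decision and Control* (2013).

[3] A. Gut, *Stopped Random Walks*, 2nd ed., Springer (2009). (Background for Wald's identity and Anscombe's theorem.)

[4] D. A. Darling and H. Robbins, Iterated logarithm inequalities, *Proc. Natl. Acad. Sci. USA* 57 (1967).

[5] E. Ekström and Y. Wang, Multi-dimensional sequential testing and detection, arXiv:2009.02226.

[6] G. Fellouris and G. V. Moustakides, Decentralized sequential hypothesis testing using asynchronous communication, *IEEE Trans. Inform. Theory* 57 (2011).

[7] V. King, C. Phillips, J. Saia and M. Young, Sleeping on the job: energy-efficient broadcast for radio networks, arXiv:0710.2532.

[8] K. K. G. Lan and D. L. DeMets, Discrete sequential boundaries for clinical trials, *Biometrika* 70 (1983).

[9] J. Liu and Y. Song, Sequential multiple testing: a second-order asymptotic analysis, arXiv:2603.04685.

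[10] G. Lorden, Nearly-optimal sequential tests for finitely many parameter values, *Ann. Statist.* 5 (1977).

[11] P. B. Miltersen, N. Nisan, S. Safra and A. Wigderson, On data structures and asymmetric communication complexity, *J. Comput. System Sci.* 57 (1998).

[12] A. Nayyar and D. Teneketzis, Decentralized detection with signaling, arXiv:1005.3062.

[13] M. Roberts and I. SenGupta, Infinitesimal generators for two-dimensional Lévy process-driven hypothesis testing, arXiv:1911.08412.

[14] K. Sato, *Lévy Processes and Infinitely Divisible Distributions*, Cambridge University Press (1999).

[15] S. Shah and P. Cameron, The price of local stopping in distributed mean estimation, arXiv:2612.08471.

[16] Y. Song and G. Fellouris, Asymptotically optimal, sequential, multiple testing procedures with prior information on the number of signals, *Electron. J. Stat.* 11 (2017).

[17] D. Teneketzis and Y. C. Ho, The decentralized Wald problem, *Information and Computation* 73 (1987).

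[18] A. Wald and J. Wolfowitz, Optimum character of the sequential probability ratio test, *Ann. Math. Statist.* 19 (1948).
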